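# Occupancy Information Suffices: Minimax-Optimal, Information-Directed Learning without Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The occupancy information ratio of Suttle, Koppel and Liu measures what a policy reveals about its environment through the policy's stationary state distribution. It came without a regret guarantee. We show that information of this kind is enough for learning, even when it is all that the learner receives. In each round the learner deploys a stationary policy and sees one state drawn from its occupancy measure. It never sees a transition. We bound a Bayesian form of the occupancy information ratio and deduce that, with $S$ states and $A$ actions, the minimax regret is $\widetilde\Theta(S\sqrt{AT})$ for large $T$. No ergodicity is assumed, and the bias span enters only through an additive term, which is unavoidable. For a model class of Bellman rank $r$ with optimal policies $\Pi$, the leading term is $\sqrt{rT\log|\Pi|}$, whatever the size of the class. We also give a model-free algorithm with leading term $\sqrt{rT\log|\mathcal F|}$ for any realizable hypothesis class $\mathcal F$. Both terms are optimal up to logarithms. The results carry over to ordinary episodic reinforcement learning, where they give the optimal leading term under low $Q$-type Bellman rank without Bellman completeness.

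## 1. Introduction

Information-directed sampling [2, 3, 4] selects decisions by comparing their cost with the information that they provide. In reinforcement learning (RL), its regret analyses measure the information carried by observed transitions [4, 5, 6]. Suttle, Koppel and Liu [1] proposed to measure information through the occupancy measure, as in maximum-entropy exploration [7]. Their occupancy information ratio (OIR) divides the average cost of a policy by a constant plus the entropy of its stationary distribution. They studied how to optimize this ratio, noted that it gives up the regret analysis of information-directed sampling, and left an information-theoretic account of it open.

Behind that problem is a more basic question: do occupancy measures carry enough information to learn from, and at what rate? We isolate the question by giving the learner nothing else. It deploys a policy and receives a *snapshot*, a single state drawn from the resulting steady state. This is also the feedback available when a population is surveyed at equilibrium, or when measurement destroys the system being measured. The offline problem of fitting a chain to a steady state is studied in [8]. With snapshots, transition counts and temporal-difference errors cannot be formed. By comparison, the minimax regret along a fully observed trajectory is $\widetilde\Theta(\sqrt{\mathrm{span}\cdot SAT})$ for large $T$ [9, 10, 11].

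The closest tools come from the theory of Bellman rank. Under realizability alone, the algorithms of [12, 13, 14] have sample complexity quadratic in the rank. The model-free methods of [15, 16] have regret of order $T^{3/4}$ and $T^{2/3}$. For the original ($V$-type) rank, [17] obtains $\sqrt T$ regret, with linear dependence on the rank and polynomial dependence on the number of actions. To our knowledge, regret proportional to the square root of rank times $T$ has required either Bellman completeness [13, 16] or the complexity of an entire model class in the leading term [18].

**Main Contributions.** (1) We define a Bayesian OIR and bound its minimum in terms of the Bellman rank (Theorem 3.3). Like the ratio of [1], it has a numerator linear in cost and a denominator made of a constant and occupancy entropies. (2) We show that minimizing it leads to regret $\widetilde O(\sqrt{rT\log|\Pi|}+rB\log|\mathcal M|)$ over a model class $\mathcal M$, where $B$ is at most one plus the bias span (Theorem 5.2). For tabular problems this is $\widetilde O(S\sqrt{AT}+S^4A^2B)$. (3) We give a model-free algorithm with regret $\widetilde O(\sqrt{rT\log|\mathcal F|}+r^2B\log|\mathcal F|)$ under realizability alone (Theorem 5.4). (4) We transfer both bounds to episodic RL, and the second to a single trajectory of an ergodic problem. (5) We prove that the leading terms are optimal up to logarithms and that a term linear in $B$ is necessary (§6).

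The main difficulty is that the cost of a policy is linear in its occupancy measure, but the occupancy measures are unknown. Estimating them as accurately as the costs would put both $B$ and the model complexity in the leading term. We use the fact that they are needed only through averages of *nonnegative* gap functions, and these averages are needed only to *relative* accuracy. At regret level $\varepsilon$, that takes order $1/\varepsilon$ samples, against $1/\varepsilon^2$ for the costs. Our results are statistical: the algorithms enumerate their classes and are not claimed to be computationally efficient.

## 2. Problem Formulation

We first fix the decision process and the feedback, and then define the ratio. Logarithms are natural, $T\ge3$, and $C$ denotes an absolute constant. The notation $\widetilde O$ hides factors polylogarithmic in $T$ and $B$, and also in $S$ and $A$ in tabular statements.

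### 2.1. Markov Decision Processes

Fix finite sets $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A$, and a known cost $c:\mathcal S\times\mathcal A\to[0,1]$. An *environment* $M$ consists of a transition kernel $p$ and an initial distribution $\mu$. For a stationary policy $\pi$, let

$$d^M_\pi(s)=\lim_{n\to\infty}\frac1n\sum_{t<n}\mathbb P(s_t=s),\qquad \lambda^M_\pi(s,a)=d^M_\pi(s)\pi(a|s),\qquad J_M(\pi)=\langle\lambda^M_\pi,c\rangle .$$

Write $J^*_M=\inf_\pi J_M(\pi)$ and $ph(s,a)=\sum_{s'}p(s'|s,a)h(s')$. The limit always exists and is a stationary distribution, so $\langle\lambda^M_\pi,ph-h\rangle=0$ for every $h:\mathcal S\to\mathbb R$.

**Assumption 2.1.** A number $B\ge1$ is known. Every environment considered has a constant $j$ and a function $h$ such that the *gap function* $g_M=c-j+ph-h$ satisfies $\min_a g_M(s,a)=0$ for all $s$, and $g_M\le B$.

This is the average-cost optimality equation. It holds in every weakly communicating MDP, with $B=1+\mathrm{span}(h)$ [19, Chs. 8–9]. Averaging $g_M$ under $\lambda^M_\pi$ shows that $j=J^*_M$ and

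$$J_M(\pi)=J^*_M+\langle\lambda^M_\pi,g_M\rangle\qquad\text{for all }\pi. \tag{2.1}$$

For each $M$ we fix an optimal policy $\pi_M$ that uses only actions of zero gap.

### 2.2. Learning from Snapshots

In round $t=1,\dots,T$, the learner deploys a stationary policy $\pi_t$ and observes a fresh draw $s_t\sim d^M_{\pi_t}$. It can then draw $a_t\sim\pi_t(\cdot|s_t)$ itself, so we also regard the snapshot as a draw from $\lambda^M_{\pi_t}$. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J_M(\pi_t)-J^*_M\big).$$

A *hypothesis* is a triple $f=(J_f,g_f,\pi_f)$. Here $J_f\in[0,1]$, $g_f:\mathcal S\times\mathcal A\to[0,B]$, and $\pi_f$ is a stationary policy that uses only actions with $g_f(s,a)=0$. The true hypothesis of $M$ is $f_M=(J^*_M,g_M,\pi_M)$. Define the residual

$$\mathcal E_M(\pi,f)=\langle\lambda^M_\pi,\;c-J_f-g_f\rangle .$$

Our analysis rests on two identities:

$$\mathcal E_M(\pi,f_M)=0\ \text{ for all }\pi,\qquad\qquad \langle\lambda^M_{\pi_f},g_f\rangle=0\ \text{ for all } M \text{ and } f. \tag{2.2}$$

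The first is (2.1). The second holds even when $f$ is wrong about $M$.

**Definition 2.2.** Let $r\ge1$. A finite hypothesis class $\mathcal F$ has *rank at most $r$ in $M$* if the matrix $(\mathcal E_M(\pi_f,f'))_{f,f'\in\mathcal F}$ has rank at most $r$. A finite class $\mathcal M$ of environments has *rank at most $r$* if $\{f_{M'}:M'\in\mathcal M\}$ has rank at most $r$ in every $M\in\mathcal M$.

If $g_f=Q_f-V_f$ with $V_f=\min_aQ_f$, stationarity gives $\mathcal E_M(\pi,f)=\langle\lambda^M_\pi,c-J_f+pV_f-Q_f\rangle$. Thus $r$ is the average-cost version of the $Q$-type Bellman rank [12, 13, 14].

**Example 2.3.** The rank is always at most $SA$. If the functions $g_f$ lie in a linear space of dimension $k$, it is at most $k+2$, whatever $S$ and $A$ are. If the policies $\pi_f$ belong to a $k$-parameter family satisfying Assumptions 5.1 and 5.2 of [1], it is at most $k+1$. Indeed, the occupancy measures of such a family form a convex Lipschitz image of a subset of $\mathbb R^k$, so their affine hull has dimension at most $k$.

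### 2.3. A Bayesian Occupancy Information Ratio

The ratio of [1] is $J(\pi)/(\kappa+H(d_\pi))$, where $H$ is Shannon entropy. When the environment is uncertain, the entropy of the predicted occupancy measure includes randomness that would remain if the environment were known. We subtract that part.

Let $\mathcal M$ be finite and let $\Pi=\{\pi_M:M\in\mathcal M\}$. Assume $|\Pi|\ge2$, since otherwise there is nothing to learn. For a belief $\nu$ on $\mathcal M$ and $M\sim\nu$, set

$$I_{\mathcal M}(\sigma)=H(\mathbb E\,d^M_\sigma)-\mathbb E\,H(d^M_\sigma),\qquad I_\Pi(\sigma)=H(\mathbb E\,d^M_\sigma)-\mathbb E\,H\big(\mathbb E[d^M_\sigma\mid\pi_M]\big).$$

These are the mutual informations between one snapshot of policy $\sigma$ and, respectively, $M$ and $\pi_M$. Given a baseline $\ell\ge0$ and a constant $\kappa>0$, define

$$\rho_\nu(\sigma)=\frac{\mathbb E\,J_M(\sigma)-\ell}{\kappa+I_\Pi(\sigma)/\log|\Pi|+I_{\mathcal M}(\sigma)/\log|\mathcal M|}. \tag{2.3}$$

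The baseline is a lower estimate of the optimal cost. We write

$$\mathcal M(\ell,\varepsilon)=\{M\in\mathcal M:\ \ell\le J^*_M\le\ell+\varepsilon\}.$$

## 3. Elements of Occupancy-Based Learning

This section proves two facts about low-rank matrices with large diagonal. The first yields the bound on (2.3), and the second will be used for the model-free algorithm.

### 3.1. Rank Inequalities

The trace inequality $|\mathrm{tr}X|^2\le\mathrm{rank}(X)\|X\|_F^2$ underlies the linear bandit analysis of [3] and the rank bounds of [20]. We need a version that still holds after large entries are clipped.

**Lemma 3.1.** Let $Z$ be a square matrix of rank at most $m$ whose diagonal entries are at least $1/2$. If $\sigma$ and $\pi$ are independent, identically distributed indices, then

$$\mathbb E\min\{Z(\sigma,\pi)^2,1\}\ge\frac1{32m}.$$

*Proof.* Draw $4m$ independent indices $\pi_i$ and put $X_{ij}=Z(\pi_i,\pi_j)$. Call $i$ *light* if $\sum_{j\ne i}\min\{X_{ij}^2,1\}\le1/4$. No off-diagonal entry of a light row is clipped, so such a row satisfies $\sum_{j\ne i}X_{ij}^2\le X_{ii}^2$.

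Suppose there are $k$ light indices. Take the corresponding principal submatrix and divide each row by its diagonal entry. The result has trace $k$, squared Frobenius norm at most $2k$, and rank at most $m$. The trace inequality gives $k\le2m$. At least $2m$ indices are therefore not light, and $\sum_{i\ne j}\min\{X_{ij}^2,1\}\ge m/2$. This sum has fewer than $16m^2$ terms, each with the expectation in the statement. ∎

The next lemma is the standard elliptical potential argument [21], applied in a basis of maximal volume.

**Lemma 3.2.** Let $Z$ be a $K\times K$ matrix of rank $m$ with entries bounded by $\Lambda$ in absolute value. Suppose that $Z_{kk}\ge2/3$ and $\sum_{i<k}Z_{ik}^2\le9$ for every $k$. Then $K\le24m\log(1+K^2\Lambda^2)$.

*Proof.* Choose $m$ columns spanning a parallelepiped of maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence $Z_{ik}=\langle u_i,v_k\rangle$ for vectors in $\mathbb R^m$ with $\|u_i\|^2\le m\Lambda^2$ and $\|v_k\|^2\le m$.

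Put $\Sigma_k=m^{-1}I+\sum_{i<k}u_iu_i^\top$. Then $v_k^\top\Sigma_kv_k\le10$, so Cauchy–Schwarz gives $u_k^\top\Sigma_k^{-1}u_k\ge2/45$. Therefore

$$(1+2/45)^K\le\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le(\mathrm{tr}\,\Sigma_{K+1})^m\le(1+Km\Lambda^2)^m .$$

Finally, $m\le K$ and $\log(1+2/45)>1/24$. ∎

### 3.2. Bounding the Ratio

The idea of the next proof is to evaluate the gaps of the true environment under the occupancy measures of an independent one. By (2.2), this produces a low-rank matrix with a known diagonal. The substitution is inexpensive because gaps are nonnegative, an effect familiar from first-order regret bounds [22].

**Theorem 3.3.** Let $\mathcal M$ have rank at most $r$, let $\varepsilon\ge0$, and let $\nu$ be any belief supported on $\mathcal M(\ell,\varepsilon)$. Then

$$\min_{\sigma\in\Pi}\rho_\nu(\sigma)\le\max\left\{\frac{2\varepsilon}{\kappa},\ 14\sqrt{\frac{r\log|\Pi|}{\kappa}},\ 6144\,rB\log|\mathcal M|\right\}.$$

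*Proof.* Write $x(\sigma)=\mathbb E J_M(\sigma)-\ell\ge0$. If $x(\sigma)\le2\varepsilon$ for some $\sigma\in\Pi$, the first bound applies. Assume from now on that $x(\sigma)>2\varepsilon$ for all $\sigma\in\Pi$.

Let $\alpha$ be the law of $\pi_M$ and put $u_M=g_M+J^*_M-\ell$. Then $0\le u_M\le2B$, and $\langle\lambda^M_\sigma,u_M\rangle=J_M(\sigma)-\ell$ by (2.1). For $\sigma,\pi$ in the support of $\alpha$ and a fixed $M'\in\mathcal M$, define

$$R(\sigma,\pi)=\mathbb E\big[\langle\lambda^M_\sigma,u_M\rangle\mid\pi_M=\pi\big],\qquad G_{M'}(\sigma,\pi)=\mathbb E\big[\langle\lambda^{M'}_\sigma,u_M\rangle\mid\pi_M=\pi\big].$$

We first apply Lemma 3.1 to $Z(\sigma,\pi)=1-G_{M'}(\sigma,\pi)/x(\sigma)$. We have

$$x(\sigma)Z(\sigma,\pi)=\big(x(\sigma)-J_{M'}(\sigma)+\ell\big)+\mathbb E\big[\mathcal E_{M'}(\sigma,f_M)\mid\pi_M=\pi\big].$$

The first term does not depend on $\pi$, and the second is an average of columns of the residual matrix of $M'$. Hence $Z$ has rank at most $r+1\le2r$. By the second identity in (2.2),

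$$G_{M'}(\pi,\pi)=\mathbb E[J^*_M-\ell\mid\pi_M=\pi]\le\varepsilon,$$

so $Z(\pi,\pi)\ge1/2$. For every $M'$ we conclude that

$$\mathbb E_{\sigma,\pi\sim\alpha}\min\{Z(\sigma,\pi)^2,1\}\ge\frac1{64r}. \tag{3.1}$$

Next we bound the integrand. For $t\ge0$ we have $\min\{(1-t^2)^2,1\}\le6(1-t)^2$, as one checks separately for $t\le\sqrt2$ and $t\ge\sqrt2$. Taking $t=\sqrt{G_{M'}/x}$ and suppressing arguments,

$$\min\{Z^2,1\}\le\frac{6(\sqrt x-\sqrt{G_{M'}})^2}{x}\le\frac{12(x-R)^2}{x^2}+\frac{12(\sqrt R-\sqrt{G_{M'}})^2}{x}. \tag{3.2}$$

The two terms are controlled by the two kinds of information. Since $R-x=\langle\mathbb E[\lambda^M_\sigma\mid\pi_M=\pi]-\mathbb E\lambda^M_\sigma,c\rangle$ and $0\le c\le1$, Pinsker's inequality gives

$$\mathbb E_{\pi\sim\alpha}(x-R)^2\le\tfrac12I_\Pi(\sigma). \tag{3.3}$$

The numbers $\sqrt R$ and $\sqrt{G_{M'}}$ are the $L^2$ norms of $\sqrt{\lambda^M_\sigma u_M}$ and $\sqrt{\lambda^{M'}_\sigma u_M}$, taken under the conditional law of $M$ and counting measure on $\mathcal S\times\mathcal A$. The triangle inequality gives

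$$(\sqrt R-\sqrt{G_{M'}})^2\le2B\;\mathbb E\Big[\big\|\sqrt{\lambda^M_\sigma}-\sqrt{\lambda^{M'}_\sigma}\big\|_2^2\;\Big|\;\pi_M=\pi\Big].$$

Now draw $M'\sim\nu$ independently of $M$. Independent copies of a random vector satisfy $\mathbb E\|Y-Y'\|^2\le2\,\mathbb E\|Y-y\|^2$ for every fixed $y$. We take $y=\sqrt{\mathbb E\lambda^M_\sigma}$ and use $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$ to obtain

$$\mathbb E_{M'}\,\mathbb E_{\pi\sim\alpha}(\sqrt R-\sqrt{G_{M'}})^2\le4B\,I_{\mathcal M}(\sigma). \tag{3.4}$$

Combining (3.1)–(3.4), some $\sigma\in\Pi$ satisfies

$$\frac{6I_\Pi(\sigma)}{x(\sigma)^2}+\frac{48B\,I_{\mathcal M}(\sigma)}{x(\sigma)}\ge\frac1{64r}.$$

Thus $x(\sigma)^2\le768\,rI_\Pi(\sigma)$ or $x(\sigma)\le6144\,rB\,I_{\mathcal M}(\sigma)$. In the first case, the denominator of (2.3) is at least $2\sqrt{\kappa I_\Pi(\sigma)/\log|\Pi|}$, so $\rho_\nu(\sigma)\le\sqrt{192\,r\log|\Pi|/\kappa}$. In the second case, the denominator is at least $I_{\mathcal M}(\sigma)/\log|\mathcal M|$, which gives the third bound. ∎

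The term containing $B$ and $|\mathcal M|$ does not grow as $\kappa\to0$. Since $\kappa$ will be the reciprocal of the number of rounds, these two quantities will not multiply $\sqrt T$ in the regret.

## 4. Algorithms

We describe an information-directed method for a model class, and then a least-squares method that needs only a hypothesis class. Both stop when the $T$ rounds are used up.

### 4.1. Occupancy Information-Directed Sampling

**Algorithm 1** (inputs: prior $\nu$, baseline $\ell$, length $n$). Set $\kappa=1/n$. For $t=1,\dots,n$:

1. Deploy $\pi_t\in\arg\min_{\sigma\in\Pi}\rho_\nu(\sigma)$, breaking ties in a fixed order.
2. Observe $s_t$ and update $\nu(M)\propto\nu(M)\,d^M_{\pi_t}(s_t)$. If $s_t$ had probability zero, leave $\nu$ unchanged.

To remove the need for a prior and a baseline, we run Algorithm 1 in trials. A *trial at $(\ell,\varepsilon)$* has length

$$n(\varepsilon)=\left\lceil\frac{49\,r\log|\Pi|+\log T}{\varepsilon^2}+\frac{3072\,rB\log|\mathcal M|}{\varepsilon}\right\rceil .$$

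Its prior is drawn at random, from a distribution over priors on $\mathcal M(\ell,\varepsilon)$ that minimizes

$$\max_{M\in\mathcal M(\ell,\varepsilon)}\ \mathbb E\sum_{t\le n(\varepsilon)}\big(J_M(\pi_t)-\ell\big). \tag{4.1}$$

This is a finite zero-sum game, because only finitely many maps from histories to $\Pi$ exist. If $\mathcal M(\ell,\varepsilon)$ is empty, the trial deploys any fixed policy in $\Pi$. A trial is *aborted* as soon as its running sum of $c(s_t,a_t)-\ell$ exceeds $13\,\varepsilon\,n(\varepsilon)$.

**Algorithm 2** (baseline search). Start from $\ell=0$ and $\varepsilon=1$, and repeat:

1. Run independent trials at $(\ell,\varepsilon)$ until one finishes without being aborted, or until $\lceil7\log T\rceil$ have been aborted.
2. In the first case, halve $\varepsilon$. In the second case, increase $\ell$ by $\varepsilon$.

### 4.2. Occupancy Least Squares

The second method uses optimistic elimination as in [12], adaptive sample sizes as in [17], and least-squares confidence sets as in [23]. It differs from the elimination methods in treating the residuals of all past policies as a single regression. The response is the measured cost, whose noise is common to all hypotheses. The predictions are formed from separate snapshots.

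**Algorithm 3** (inputs: class $\mathcal F$, confidence $\delta\in(0,1)$). Set

$$\iota=\log(6T|\mathcal F|/\delta),\qquad K=1+\lfloor72\,r\log(BT)\rfloor,\qquad\mathcal V_1=\mathcal F .$$

In epoch $k=1,2,\dots$:

1. Choose $f_k\in\arg\min_{f\in\mathcal V_k}J_f$. Deploy $\pi_k=\pi_{f_k}$ throughout the epoch.
2. Take snapshots until the first $m$ at which their average cost exceeds $J_{f_k}$ by at least $3\sqrt{\iota/m}$. Call this excess $\hat x_k$.
3. Put $n_k=\lceil100\,\iota\,(\hat x_k^{-2}+KB\,\hat x_k^{-1})\rceil$ and take $2n_k$ further snapshots. Let $\hat\lambda_k$ be the empirical measure of the first $n_k$, and let $\hat J_k$ be the average cost of the last $n_k$.
4. Set
$$L_k(f)=\sum_{i\le k}\frac{\big(\hat J_i-J_f-\langle\hat\lambda_i,g_f\rangle\big)^2}{\hat x_i^2},\qquad\mathcal V_{k+1}=\Big\{f\in\mathcal V_k:\ L_k(f)\le\min_{\mathcal V_k}L_k+1\Big\}.$$

## 5. Theoretical Results

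In §5.1 we turn the ratio bound into a regret bound, which we specialize to tabular problems in §5.2. We analyze Algorithm 3 in §5.3 and treat trajectory feedback in §5.4.

### 5.1. Regret of the Information-Directed Method

**Theorem 5.1.** Let $\mathcal M$ have rank at most $r$, and let $M$ be drawn from a prior $\nu$ supported on $\mathcal M(\ell,\varepsilon)$. Then Algorithm 1 satisfies

$$\mathbb E\sum_{t=1}^n\big(J_M(\pi_t)-\ell\big)\le3\max\Big\{2\varepsilon n,\ 14\sqrt{rn\log|\Pi|},\ 6144\,rB\log|\mathcal M|\Big\}.$$

*Proof.* Denote the maximum by $\bar\rho$. Every posterior is supported on $\mathcal M(\ell,\varepsilon)$, so Theorem 3.3 applies in every round. The conditional expectation of $J_M(\pi_t)-\ell$ is thus at most $\bar\rho$ times the denominator of (2.3).

By the chain rule for mutual information, the expected sums over $t$ of $I_\Pi(\pi_t)$ and $I_{\mathcal M}(\pi_t)$ are at most $\log|\Pi|$ and $\log|\mathcal M|$. Since $n\kappa=1$, the expected sum of the denominators is at most $3$. ∎

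When the optimal cost is known, one can take $\varepsilon=0$, and Theorem 5.1 is a Bayesian regret bound for every prior. We pass to the worst case by minimax duality, as in [24], and let Algorithm 2 find the baseline.

**Theorem 5.2.** Let $\mathcal M$ have rank at most $r$. For every $M\in\mathcal M$, Algorithm 2 satisfies

$$\mathbb E\,\mathrm{Reg}(T)\le C\log T\,\sqrt{(r\log|\Pi|+\log T)\,T}+C\,rB\log|\mathcal M|\,\log^2T .$$

*Proof.* Put $q=49\,r\log|\Pi|+\log T$. We may assume $T\ge q$, since the regret is at most $T$.

For $n=n(\varepsilon)$, the bound of Theorem 5.1 equals $6\varepsilon n$, for every prior on $\mathcal M(\ell,\varepsilon)$. By von Neumann's minimax theorem, the minimum of (4.1) is at most $6\varepsilon n$.

Call a trial *accurate* if all its partial sums of $c(s_t,a_t)-J_M(\pi_t)$ have absolute value at most $\varepsilon n$. By the maximal Azuma–Hoeffding inequality, a trial is inaccurate with probability at most $2e^{-2\varepsilon^2n}\le2T^{-2}$.

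Suppose that $M\in\mathcal M(\ell,\varepsilon)$. The terms $J_M(\pi_t)-\ell$ are then nonnegative. By Markov's inequality, all their partial sums in a trial are at most $12\varepsilon n$ with probability at least $1/2$. The trial is therefore aborted with probability at most $1/2+2T^{-2}\le3/4$. Consequently, $\ell$ is increased at this stage with probability at most $(3/4)^{7\log T}\le T^{-2}$.

There are at most $T$ trials. Outside an event of probability $3/T$, all are accurate and $\ell$ is never increased while $M\in\mathcal M(\ell,\varepsilon)$. The exceptional event contributes at most $3$ to the expected regret, and we work on its complement. There, $\ell\le J^*_M$ holds throughout, by induction.

The abort rule and accuracy imply that every trial has

$$\sum_t\big(J_M(\pi_t)-J^*_M\big)\le\sum_t\big(J_M(\pi_t)-\ell\big)\le14\varepsilon n+1\le15\varepsilon n .$$

If a trial finishes without being aborted, the middle sum is at most $14\varepsilon n$, so $J^*_M\le\ell+14\varepsilon$. Each new value of $\varepsilon$ therefore starts with $J^*_M\le\ell+28\varepsilon$, as does the initial value. It follows that $\ell$ is increased at most $28$ times at each value of $\varepsilon$, and that at most $29\lceil7\log T\rceil$ trials are run there.

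The value $\varepsilon/2$ is reached only if $n(\varepsilon)\le T$. All values used are thus at least $\frac12\sqrt{q/T}$, and there are $O(\log T)$ of them. Summing over these values,

$$\sum_\varepsilon\varepsilon\,n(\varepsilon)\le C\sqrt{qT}+C\,rB\log|\mathcal M|\log T .$$

Multiplying by $15\cdot29\lceil7\log T\rceil$ proves the theorem. ∎

### 5.2. Tabular Problems

Without a mixing assumption, occupancy measures are not continuous in the kernel, so a grid of kernels need not approximate them. We count sign patterns instead, using Warren's theorem in the following form [25, 26]: $q\ge v$ real polynomials of degree at most $D$ in $v$ variables realize at most $(8eDq/v)^v$ sign vectors in $\{-,0,+\}^q$.

**Corollary 5.3.** For all $S,A,B,T$ and $c$, there is a learner that, in every environment satisfying Assumption 2.1, has

$$\mathbb E\,\mathrm{Reg}(T)=\widetilde O\big(S\sqrt{AT}+S^4A^2B\big).$$

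*Proof.* Take every $\pi_M$ deterministic, and let $\eta=1/(3ST^2)$. For each environment $M=(p,\mu)$, choose $\gamma<1$ such that

$$(1-\gamma)\,\mu^\top(I-\gamma P_\pi)^{-1}$$

is within $\eta$ of $d^M_\pi$ in every coordinate, for all deterministic $\pi$. Here $P_\pi$ is the transition matrix of $\pi$. The choice is possible because Abel and Cesàro limits agree.

Each coordinate of this vector is a ratio of polynomials of degree at most $2S$ in the $v=S^2A+S+1$ variables $(p,\mu,\gamma)$, with positive denominator $\det(I-\gamma P_\pi)$. Comparing every coordinate, for every deterministic policy, with every multiple of $\eta$ in $[0,1]$ involves $q=A^SS(1+1/\eta)$ polynomials. Keep one environment for each sign vector that occurs, and call the resulting class $\mathcal M$. Warren's theorem gives $\log|\mathcal M|=\widetilde O(S^3A)$.

Every environment $M$ has a representative $M'\in\mathcal M$ with $\|d^M_\pi-d^{M'}_\pi\|_1\le3S\eta=T^{-2}$ for all deterministic $\pi$. The costs of these policies in $M$ and $M'$, and hence the optimal costs, differ by at most $T^{-2}$. Algorithm 2 for $\mathcal M$ deploys only deterministic policies, so the laws of its histories in $M$ and $M'$ are within $1/T$ in total variation. Its expected regrets in the two environments differ by at most $2$. Now apply Theorem 5.2 with $r=SA$ and $|\Pi|\le A^S$. ∎

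Together with Theorem 6.1 below, this determines the minimax regret as $\widetilde\Theta(S\sqrt{AT})$ once $T\ge S^6A^3B^2$. For bounded span, this is a factor $\sqrt S$ above the rate with observed transitions.

### 5.3. Model-Free Regret

The next theorem places no restriction on the environment beyond realizability and rank. In particular, it needs no Bellman completeness. The key step is that optimism keeps the averages $\langle\lambda,g_f\rangle$ small for every surviving hypothesis that fits the data, and so keeps their sampling variance small.

**Theorem 5.4.** Let $\mathcal F$ have rank at most $r$ in the true environment $M$. Suppose that some $f^\star\in\mathcal F$ satisfies $|J_{f^\star}-J^*_M|+\|g_{f^\star}-g_M\|_\infty\le T^{-1/2}$. With probability at least $1-\delta$, Algorithm 3 begins at most $K$ epochs and

$$\mathrm{Reg}(T)\le C\sqrt{rT\,\iota\log(BT)}+C\,r^2B\,\iota\log^2(BT).$$

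*Proof.* Drop $M$ from the notation, and write $\lambda_i=\lambda_{\pi_i}$ and $x_i=J(\pi_i)-J_{f_i}$. For a completed epoch $i$, define

$$e_i(f)=\frac{\mathcal E(\pi_i,f)}{\hat x_i},\qquad\hat e_i(f)=\frac{J(\pi_i)-J_f-\langle\hat\lambda_i,g_f\rangle}{\hat x_i},\qquad\xi_i=\frac{\hat J_i-J(\pi_i)}{\hat x_i}.$$

With $\|\cdot\|_k$ denoting the Euclidean norm of the first $k$ coordinates, $L_k(f)=\|\hat e(f)+\xi\|_k^2$.

*Concentration.* We use three events, each of probability at least $1-\delta/3$.

First, by Hoeffding's inequality and a union bound over at most $T^2$ cases, every average of $m$ costs formed in step 2 is within $\sqrt{\iota/m}$ of its mean. Whenever step 2 terminates, this gives

$$\tfrac23\hat x_i\le x_i\le\tfrac43\hat x_i. \tag{5.1}$$

Second, $g_f$ has variance at most $B\langle\lambda_i,g_f\rangle$ under $\lambda_i$. Bernstein's inequality and a union bound give, for all $i$ and $f$,

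$$|\langle\hat\lambda_i-\lambda_i,g_f\rangle|\le\sqrt{2B\iota\langle\lambda_i,g_f\rangle/n_i}+B\iota/n_i. \tag{5.2}$$

Third, condition on everything before the last $n_i$ snapshots of epoch $i$. Then $\hat e_i(f)$ is fixed, and Hoeffding's lemma gives $\mathbb E e^{\theta\xi_i}\le e^{\theta^2/(800\iota)}$. For either sign, the process

$$\exp\sum_{i\le k}\big(\pm200\,\iota\,\hat e_i(f)\xi_i-50\,\iota\,\hat e_i(f)^2\big)$$

is therefore a supermartingale. By Ville's inequality and a union bound, none of these $2|\mathcal F|$ processes exceeds $e^\iota$. Expanding the square in $L_k$, we obtain for all $k$ and $f$

$$\tfrac12\|\hat e(f)\|_k^2-0.01\ \le\ L_k(f)-\|\xi\|_k^2\ \le\ \tfrac32\|\hat e(f)\|_k^2+0.01. \tag{5.3}$$

We work on the intersection of the three events.

*Accuracy of the predictions.* If $f\in\mathcal V_i$, then $J_f\ge J_{f_i}$ by step 1. With (5.1), this yields

$$\langle\lambda_i,g_f\rangle=J(\pi_i)-J_f-\hat x_ie_i(f)\le\hat x_i\big(\tfrac43+|e_i(f)|\big).$$

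Also $B\iota/n_i\le\hat x_i/(100K)$. Substituting both bounds into (5.2) gives

$$|\hat e_i(f)-e_i(f)|\le\frac{3+|e_i(f)|}{10\sqrt K}.$$

The sets $\mathcal V_i$ are nested. Hence, if $k\le K$ epochs are completed and $f\in\mathcal V_k$,

$$\|\hat e(f)-e(f)\|_k\le0.3+0.1\,\|e(f)\|_k. \tag{5.4}$$

*The surviving hypotheses.* We claim that after $k\le K$ completed epochs,

$$f^\star\in\mathcal V_{k+1},\qquad\text{and}\qquad\|e(f)\|_k\le3\ \text{ for all }f\in\mathcal V_{k+1}. \tag{5.5}$$

Assume inductively that $f^\star\in\mathcal V_k$. By (2.2), $|\mathcal E(\pi,f^\star)|\le T^{-1/2}$ for all $\pi$. Since $\sum_{i\le k}\hat x_i^{-2}\le\sum_{i\le k}n_i/100\le T/200$, we have $\|e(f^\star)\|_k\le0.1$. Then (5.4) gives $\|\hat e(f^\star)\|_k\le0.41$, and (5.3) gives

$$L_k(f^\star)\le\|\xi\|_k^2+0.3,\qquad\min_{\mathcal V_k}L_k\ge\|\xi\|_k^2-0.01 .$$

Thus $f^\star$ survives. Any $f\in\mathcal V_{k+1}$ has $L_k(f)\le\|\xi\|_k^2+1.3$, so $\|\hat e(f)\|_k\le1.7$ by (5.3). By (5.4), $0.9\|e(f)\|_k\le2$. This proves (5.5).

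*The number of epochs.* Suppose that $K$ epochs are completed, so that $K\le T$. The matrix $Z_{ik}=e_i(f_k)$, for $i,k\le K$, has rank at most $r$. By (2.2) and (5.1), $Z_{kk}=x_k/\hat x_k\ge2/3$. By (5.5), $\sum_{i<k}Z_{ik}^2\le9$. Since $\hat x_i\ge3/\sqrt T$, the entries are bounded by $\frac23B\sqrt T$. Lemma 3.2 gives

$$K\le24\,r\log\big(1+\tfrac49B^2T^3\big)\le72\,r\log(BT),$$

contradicting the definition of $K$. At most $K$ epochs are therefore begun.

*The regret.* Since $f^\star\in\mathcal V_k$, each round of epoch $k$ has regret at most $x_k+T^{-1/2}$.

Suppose step 2 uses $m$ rounds. If $m\ge2$, its test failed at $m-1$, so $x_k\le4\sqrt{\iota/(m-1)}$. In all cases, $mx_k\le6\sqrt{\iota m}$.

Suppose step 3 uses $m'\le2n_k$ rounds. Then $m'\le800\,\iota\,\hat x_k^{-2}$ or $m'\le800\,\iota KB\,\hat x_k^{-1}$. By (5.1), $m'x_k\le C(\sqrt{\iota m'}+\iota KB)$.

Both estimates also hold for a final, unfinished epoch. Summing over at most $K$ epochs and applying Cauchy–Schwarz gives

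$$\mathrm{Reg}(T)\le\sqrt T+C\sqrt{\iota KT}+C\iota K^2B. \qquad\blacksquare$$

**Remark.** Suppose that $g_M$ lies in a known linear space of dimension $k$, as happens when the optimal action values and state values are both linear in known features. Take a supremum-norm net of the valid gap functions in that space and a grid for $J_f$. Then $\log|\mathcal F|=O(k\log(BT))$ and $r\le k+2$. The regret is $\widetilde O(k\sqrt T+k^3B)$, with no dependence on $S$ or $A$.

### 5.4. Consequences for Trajectory Feedback

The proofs of Theorems 3.3, 5.1, 5.2 and 5.4 use little about snapshots. They need each round to return a fresh observation with a law $\lambda^M_\pi$, the functions $c\in[0,1]$ and $g_f\in[0,B]$ to be known functions of that observation, and (2.2) and the rank condition to hold. An entire episode is such an observation.

Consider a layered episodic MDP with horizon $N$ and a fixed initial state $s_1$. Its costs $c_1,\dots,c_N$ are nonnegative, may be random with finitely many values, and sum to at most one. For $Q:\mathcal S\times\mathcal A\to[0,1]$, let $\pi_Q$ be a greedy policy, let $V_Q=\min_aQ$, and set $V_Q(s_{N+1})=0$. A class $\mathcal F$ of such functions has *total $Q$-type Bellman rank* at most $r$ if the matrices

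$$\Big(\mathbb E_{\pi_{Q'}}\big[c_h+V_Q(s_{h+1})-Q(s_h,a_h)\big]\Big)_{Q',Q\in\mathcal F},\qquad h=1,\dots,N,$$

have ranks summing to at most $r$. In the following statements $|\mathcal F|\ge2$.

**Corollary 5.5.** If $Q^*\in\mathcal F$ and $\mathcal F$ has total $Q$-type Bellman rank at most $r$, then Algorithm 3 has expected regret

$$\widetilde O\big(\sqrt{rT\log|\mathcal F|}+r^2N\log|\mathcal F|\big)$$

over $T$ episodes. If $\mathcal M$ is a finite model class and $\{Q^*_{M'}:M'\in\mathcal M\}$ satisfies this rank bound in every $M\in\mathcal M$, then Algorithm 2 has expected regret $\widetilde O(\sqrt{rT\log|\Pi|}+rN\log|\mathcal M|)$ on $\mathcal M$.

*Proof.* Let the observation $\omega$ be the episode, and use its law in place of the occupancy measure. Put

$$c(\omega)=\sum_hc_h,\qquad J_Q=V_Q(s_1),\qquad g_Q(\omega)=\sum_h\big(Q(s_h,a_h)-V_Q(s_h)\big)\in[0,N].$$

Under $\pi_Q$ we have $g_Q=0$ in every environment. Telescoping gives

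$$c(\omega)-J_Q-g_Q(\omega)=\sum_h\big(c_h+V_Q(s_{h+1})-Q(s_h,a_h)\big).$$

For $Q=Q^*$, the right side has mean zero under every policy, so (2.2) holds. The same identity shows that the residual matrix has rank at most $r$. Apply Theorem 5.4 with $\delta=1/T$, and Theorem 5.2, both with $B=N$. ∎

In particular, a uniformly chosen policy from the run of Algorithm 3 is $\varepsilon$-optimal in expectation after

$$\widetilde O\big(r\log|\mathcal F|\,\varepsilon^{-2}+r^2N\log|\mathcal F|\,\varepsilon^{-1}\big)$$

episodes. The quadratic dependence on the rank in [13, 14] is thus confined to a lower-order term.

Under ergodicity, the setting of [1], snapshots can be extracted from one continuing trajectory.

**Corollary 5.6.** Let $\mathcal F$ contain $f_M$ and have rank at most $r$ in $M$. Suppose that a known integer $\tau$ satisfies $\|P^t_{\pi_f}(s,\cdot)-d_{\pi_f}\|_{\mathrm{TV}}\le2^{-\lfloor t/\tau\rfloor}$ for all $f,s,t$. Then a learner following a single trajectory of length $T$ can achieve

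$$\mathbb E\sum_{t=1}^Tc(s_t,a_t)-TJ^*_M\le\widetilde O\big(\sqrt{r\tau T\log|\mathcal F|}+r^2B\tau\log|\mathcal F|\big).$$

*Proof.* Divide time into blocks of length $b=\tau\lceil2\log_2T\rceil$. We may assume $T\ge3b$. Run Algorithm 3 with one round per block and $\delta=1/T$, using the state at the end of each block as its snapshot. The snapshot sequence is within $1/T$ in total variation of an exact one. Multiplying the bound of Theorem 5.4 by $b$ therefore bounds $\mathbb E\sum_t(J(\pi_t)-J^*)$ as claimed, where $\pi_t$ is the policy in use at step $t$.

Each policy $\pi=\pi_f$ has a bias function $h_\pi$ with $\|h_\pi\|_\infty\le\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau$. Its Poisson equation gives

$$\mathbb E\sum_t\big(c(s_t,a_t)-J(\pi_t)\big)=\mathbb E\sum_t\big(h_{\pi_t}(s_t)-h_{\pi_t}(s_{t+1})\big).$$

The last sum telescopes within each epoch. The expected number of epochs is at most $K+2$, so this term is at most $4\tau(K+2)$. ∎

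## 6. Lower Bounds

We now show that the leading terms cannot be improved and that the dependence on $B$ cannot be removed. Both results allow the learner to deploy arbitrary randomized stationary policies.

### 6.1. The Leading Term

The construction embeds a multi-task bandit, as in [27]. A snapshot may show a good outcome, but it does not show which state produced it.

**Theorem 6.1.** For $S\ge3$, $A\ge2$ and every $T$, there is a class of $A^{S-2}$ communicating environments with $B=1$ on which every learner has worst-case expected regret at least

$$\min\Big\{\frac T{32},\ \frac{(S-2)\sqrt{AT}}{40}\Big\}.$$

*Proof.* Take $m=S-2$ decision states, a good state and a bad state. The cost is $1$ in the bad state and $0$ elsewhere. From the good or bad state, the process moves to a uniformly random decision state. Let $\beta=\min\{\frac14,\frac m5\sqrt{A/T}\}$. In environment $v\in\mathcal A^m$, action $a$ at decision state $i$ leads to the good state with probability $\frac12+\beta\mathbf 1\{a=v_i\}$, and otherwise to the bad state. The gap is $\beta\mathbf 1\{a\ne v_i\}$ at state $i$ and zero at the other two states.

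Under any policy $\pi$, each decision state has occupancy $1/(2m)$. With $u=\frac1m\sum_i\pi(v_i|i)$, the good and bad states have occupancies $\frac12(\frac12\pm\beta u)$. The regret of the round is $\frac\beta2(1-u)$.

Fix $i$ and all coordinates of $v$ other than $v_i$. Let $\mathbb P_a$ be the law of the history when $v_i=a$, and let $\mathbb P_0$ be its law when no action at $i$ is favored. Put $N_a=\sum_t\pi_t(a|i)$. We use $\mathrm{kl}(y,z)\le(y-z)^2/(z(1-z))$ with $z\in[\frac12,\frac34]$. The divergence contributed by round $t$ is then at most $3\beta^2\pi_t(a|i)^2/m^2$, and so

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le3\beta^2m^{-2}\,\mathbb E_0N_a .$$

Since $\sum_aN_a=T$, Pinsker's and Jensen's inequalities give

$$\frac1A\sum_a\mathbb E_aN_a\le\frac TA+T\sqrt{\frac{3\beta^2T}{2m^2A}}\le\frac{3T}4 .$$

Averaging over $i$ and over uniform $v$ shows that the expected regret is at least $\beta T/8$. ∎

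This class has $r\le SA$ and $\log|\Pi|=\log|\mathcal F|=(S-2)\log A$. The leading terms of Theorems 5.2 and 5.4 are therefore optimal up to logarithms.

The same holds for Corollary 5.5. Regard each deterministic policy above as an action in a problem of horizon one, whose random cost is the cost of a snapshot. This problem has Bellman rank at most $SA$ and gives the learner no more information than the original.

### 6.2. The Additive Term

**Theorem 6.2.** For $S\ge3$, $A\ge2$ and $B\ge1$, there is a class of communicating environments satisfying Assumption 2.1 on which every learner has worst-case expected regret at least

$$\frac14\min\Big\{T,\ \Big\lfloor\tfrac18\min\{B,A^{S-2}\}\Big\rfloor\Big\}.$$

*Proof.* Take a home state of cost $1$, a goal state of cost $0$, and lock states $1,\dots,m$ of cost $1/2$, where $m=S-2$. The home state moves to lock state $1$ with probability $1/(2B)$ and otherwise stays. The goal state moves home with probability $1/(2B)$ and otherwise stays. In environment $v\in\mathcal A^m$, action $v_i$ advances from lock state $i$ to the next one, or to the goal if $i=m$. Every other action at a lock state leads home. Assumption 2.1 holds with $j=1/2$ and $h=B\cdot\mathbf 1_{\mathrm{home}}$.

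The balance equations give

$$d_\pi(i)\le\frac1{2B}\prod_{k<i}\pi(v_k|k),\qquad d_\pi(\mathrm{goal})\le\prod_{k\le m}\pi(v_k|k).$$

For a fixed policy and uniform $v$, a snapshot is therefore away from home with probability at most $q=1/B+A^{-m}$.

Condition on the learner's internal randomness. The policies it deploys when all snapshots are at home do not depend on $v$. By a union bound, the first $t$ snapshots are all at home with probability at least $1-tq$. The expected regret of round $t$ is thus at least $1/2-tq$. This is at least $1/4$ whenever $t\le\frac18\min\{B,A^m\}$. ∎

## 7. Conclusion

Occupancy measures carry enough information for learning without transitions. Once occupancy entropy is centered to give mutual information, a ratio of the form proposed in [1] controls regret, and its constant $\kappa$ becomes the reciprocal of the number of rounds. The resulting tabular rate $S\sqrt{AT}$ is optimal up to logarithms. The same use of nonnegative gaps gives an optimal leading term under low Bellman rank without completeness.

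Three questions remain open: whether the tabular rate can be attained in polynomial time, how the additive term depends on $S$ and $A$, and whether a model-free method can replace $\log|\mathcal F|$ by $\log|\Pi|$ in its leading term.
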